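# Graphical conditional randomisation tests attain oracle power for every response model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much power a conditional randomisation test (CRT) gives up when the covariates follow a Gaussian graphical model with a known graph and unknown parameters. Let $t$ be the number of target covariates, $\Delta$ their largest degree, and $\kappa$ the condition number of their normalised conditional precision matrix. If $\kappa$ is bounded and $\Delta+\log t=o(n)$, nothing is lost to first order. For every prior on response models, an exact test based on residual rotations and $n$ observations has asymptotically at least the average power of the best CRT that knows the covariate law and has $(1-\varepsilon)n$ observations. For a single response model one can take $\varepsilon=0$. The response models need only have densities, the number of unknown parameters may be $e^{o(n)}$, and the number of sweeps may diverge arbitrarily slowly. In the worst case, the condition $\Delta+\log t=o(n)$ is necessary for any conditionally valid test. When $\kappa$ grows, the threshold is $\kappa\Delta$ up to logarithmic factors.

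## 1 Introduction

We consider testing whether a group of target covariates $X\in\mathbb R^t$ is relevant to a response $Y$ once background covariates $Z\in\mathbb R^s$ are accounted for:
$$H_0:\ Y\perp\!\!\!\perp X\mid Z. \tag{1.1}$$
The CRT of Candès et al. (2018) is exact for (1.1) whatever the response model, but it needs the law of $X$ given $Z$. Lin, Xie, Tian and Huang (2025) weakened this requirement. Their $G$-CRT is exact whenever the covariates follow a Gaussian graphical model on a given graph $G$, because it randomises $X$ while holding a sufficient statistic fixed.

The cost of this conditioning is not obvious. The sufficient statistic can have far more than $n$ coordinates, and each randomised copy remains dependent on the observed targets. Lin et al. (2025) found power close to that of the oracle CRT in simulations. Their theory for $G$-CRT gives consistency for ridge statistics under a Gaussian linear response, with $s=O(n)$ and with $o(n)$ targets and edges between targets. This leaves open whether knowledge of the graph can replace knowledge of the covariate law.

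We answer this question for all response models at once, in three parts.

*(i) Oracle power.* With the integrated likelihood as its statistic, $G$-CRT attains the oracle power envelope, uniformly over all priors on response models (Theorem 1). The test does not use the covariate parameters. The alternatives may be nonlinear, high-dimensional, composite and nonlocal. As a consequence, the whole power function of any oracle CRT can be matched, with a vanishing fraction of extra data, by a test that is exact over the graphical model (Corollary 2).

*(ii) A dimension-free inequality for the sampler.* We bound how much the sampler remembers about any function of a subset of the rows (Proposition 1). The bound shows that $L\gg\kappa$ sweeps suffice, however large the data matrix is. It uses neither mixing nor irreducibility.

*(iii) Sharpness.* If $\kappa\Delta+\log t$ is not $o(n)$, every conditionally valid test can fall short of the oracle. If this quantity is much larger than $n$, every such test can be powerless. With $L=o(\kappa)$ sweeps, $G$-CRT can also be powerless (Theorem 2).

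Section 2 defines the benchmark and Section 3 the test. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

### 1.1 Related literature

Katsevich and Ramdas (2022) showed that, with a known covariate law, the CRT based on the response likelihood is the most powerful conditionally valid test against a point alternative. Our benchmark is their envelope, extended to priors.

Conditioning on sufficient statistics was developed for model-X inference by Huang and Janson (2020) and, in approximate form, by Barber and Janson (2022). Wang and Janson (2022) bounded the power of such a CRT for one target in a linear model. Residual rotation is due to Lin, Li, Tian and Huang (2023), whose power theory concerns goodness of fit for clique-star graphs. Lin et al. (2025) proved minimax rates for their multivariate normal CRT in the linear model, as well as the consistency result described above.

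Comparisons of conditional and oracle tests go back to Hoeffding (1952). Among recent results, Zhang, Chen and Leng (2026) match oracle local power for a scalar target in a partially linear model, using unlabelled data and with asymptotic validity. Chen, Hore and Barber (2026) show that local permutation tests can come within a constant factor of an oracle in signal strength. Dombowsky, Engelhardt and Ramdas (2026) obtain nearly log-optimal e-values from the construction of Besag and Clifford (1989) when the chain is run for its mixing time. We know of no earlier result giving oracle power against arbitrary composite alternatives with more nuisance parameters than observations.

Our proofs borrow three ideas. Proposition 1 uses the integration by parts of Malliavin calculus (Nualart, 2006), and is an analogue of the maximal correlation bound for partial sums of Dembo, Kagan and Shepp (2001). The use of hypercontractivity to exploit small influences follows Kahn, Kalai and Linial (1988) and Talagrand (1994). The pigeonhole choice of a sample size at which influences are small resembles arguments of Friedgut (1998) and Montanari (2008).

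### 1.2 Notation

The data are $(Y_i,X_i,Z_i)$ for $i\in[n]=\{1,\dots,n\}$, stacked as $(\mathbf Y,\mathbf X,\mathbf Z)$. A subscript $I\subseteq[n]$ selects rows, and a subscript $j$ on a matrix selects a column. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $|W|_A^2=\operatorname{tr}(WAW^\top)$ for $A\succ0$. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $C$ denotes absolute constants. Graphs, laws, priors and tuning parameters may depend on $n$.

## 2 Oracle CRT and its power envelope

Let $\mathcal M_G$ be the set of nondegenerate Gaussian laws of $(X,Z)$ whose precision matrix is zero at every pair of distinct nonadjacent nodes of $G$. The covariate rows are independent draws from a law in $\mathcal M_G$. Write
$$X\mid Z\sim\mathcal N_t(\mu(Z),V),\qquad \Theta=V^{-1}.$$
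Let $\Delta$ be the largest degree of a target node, and let $\kappa$ be the condition number of $\operatorname{diag}(\Theta)^{-1/2}\,\Theta\operatorname{diag}(\Theta)^{-1/2}$.

A *response model* is a conditional density $q(y\mid x,z)$ with respect to a $\sigma$-finite measure $\nu$ on a standard Borel space. A *prior* is a probability measure $\pi$ on the index $w$ of a jointly measurable family $(q_w)$ of response models. We identify a single model with a point prior.

A prior determines two laws for the data.

- Under $\mathbb Q$, the index $w\sim\pi$ is drawn once, independently of the covariates. The responses are then drawn independently from $q_w(\cdot\mid X_i,Z_i)$.
- Under $\mathbb P$, the pairs $(\mathbf Y,\mathbf Z)$ and $(\mathbf X,\mathbf Z)$ have the same laws as under $\mathbb Q$, but $\mathbf Y\perp\!\!\!\perp\mathbf X\mid\mathbf Z$.

The symbols $\mathbb E$ and $\|\cdot\|_p$ refer to $\mathbb P$. The *oracle envelope* for $k$ observations is
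$$\beta_k^*(\pi)=\sup\big\{\mathbb E_{\mathbb Q}\varphi:\ \varphi\text{ is a test on the first }k\text{ observations},\ \mathbb E(\varphi\mid\mathbf Y,\mathbf Z)\le\alpha\big\}. \tag{2.1}$$
It bounds the average power of every oracle CRT, including those whose statistics use the true covariate parameters.

We call a test *conditionally valid over $\mathcal M_G$* if its rejection probability is at most $\alpha$ for every fixed $(\mathbf y,\mathbf z)$, when $\mathbf X$ is drawn given $\mathbf Z=\mathbf z$ from any law in $\mathcal M_G$.

## 3 $G$-CRT with the integrated likelihood statistic

A residual rotation at target $j$ regresses $\mathbf X_j$ on an intercept and the columns of its neighbours. It keeps the fitted vector and the length of the residual, and gives the residual a uniformly random direction in the residual space.

Let $\Psi_j$ list $|\mathbf X_j|^2$ and the inner products of $\mathbf X_j$ with these regressors. The rotation redraws $\mathbf X_j$ from its law given $(\mathbf X_{-j},\mathbf Z,\Psi_j)$ (Lin et al., 2023, 2025). Its Markov operator $P_j$ is therefore an orthogonal projection in $L^2(\mathbb P)$.

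We use the sampler of Lin et al. (2025), with a random scan in place of their fixed update order.

**Algorithm 1** ($G$-CRT with random scan).

- **Input:** the data, the graph, a statistic $T(\mathbf y,\mathbf x,\mathbf z)$, a number of sweeps $L$, and a number of copies $M$.
- **Step 1:** Apply $tL$ residual rotations to $\mathbf X$, each at an independent uniformly chosen target. Call the result the hub $\mathbf H$.
- **Step 2:** Run the same procedure $M$ times independently from $\mathbf H$ to obtain $M$ copies.
- **Step 3:** Rank the observed value of $T$ among the $M+1$ values in decreasing order, breaking ties at random. Reject if its rank is at most $\alpha(M+1)$.

The kernel of Step 1 is
$$K=\Big(t^{-1}\sum_{j=1}^tP_j\Big)^{tL}. \tag{3.1}$$
It is reversible. Under $H_0$, the observed matrix and the copies are thus independent draws from $K(\mathbf H,\cdot)$ given $(\mathbf H,\mathbf Y,\mathbf Z)$. Hence Algorithm 1 is conditionally valid over $\mathcal M_G$ for all $n$, $L$, $M$ and $T$.

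For a prior $\pi$, we take
$$T_\pi=\int\prod_{i=1}^nq_w(Y_i\mid X_i,Z_i)\,\pi(dw), \tag{3.2}$$
and write $\beta_n^G(\pi)$ for the rejection probability of Algorithm 1 under $\mathbb Q$. Neither the sampler nor $T_\pi$ involves the covariate parameters.

## 4 Power analysis

### 4.1 Oracle power of $G$-CRT

**Condition 1.** As $n\to\infty$, one of the following holds:

(a) $\kappa$ is bounded and $\Delta+\log t=o(n)$;

(b) $\kappa\{\Delta+\log(nt)\}\log(nt)=o(n)$.

Nothing is required of $s$, the covariance of $Z$, or the coefficients in $\mu$. The assumptions in Theorem 3 of Lin et al. (2025) imply (a). Condition (a) also holds for a well-conditioned banded model with fixed bandwidth and $t=\lfloor e^{\sqrt n}\rfloor$ targets.

**Theorem 1.** *Suppose Condition 1 holds, $L/\kappa\to\infty$ and $M\to\infty$. Then, for every $\varepsilon\in(0,1)$,*
$$\limsup_{n\to\infty}\ \sup_\pi\ \big\{\beta^*_{\lfloor(1-\varepsilon)n\rfloor}(\pi)-\beta_n^G(\pi)\big\}\le0. \tag{4.1}$$

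For a single response model, the two tests can be compared on the same sample.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\sup_q\,\big|\beta_n^*(q)-\beta_n^G(q)\big|\longrightarrow0.$$

Since Theorem 1 covers every prior, it also controls entire power functions.

**Corollary 2.** *Under the assumptions of Theorem 1, fix $\varepsilon$ and $\nu$. Let $\varphi_n$ be any oracle CRT on $\lfloor(1-\varepsilon)n\rfloor$ observations. There are tests $\psi_n$ on $n$ observations, conditionally valid over $\mathcal M_G$, such that*
$$\limsup_{n\to\infty}\ \sup_q\ \{\mathbb E_q\varphi_n-\mathbb E_q\psi_n\}\le0,$$
*where $\mathbb E_q$ is expectation under the response model $q$ and the given covariate law.*

Thus, for any class of response models, requiring validity over $\mathcal M_G$ raises the minimax sample size by at most a factor $1+o(1)$. The test $\psi_n$ in Corollary 2 may depend on the covariate law at which power is compared, although it is valid under all of them. The test in Theorem 1 has no such dependence.

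**Remark 1** (The slack in (4.1) is needed). Take $t=1$, $s=0$ and $X\sim\mathcal N(0,1)$. Independently for each $n$-element set $S\subset[n^3]$, let $w$ contain masks $(R_{S,u})_{u\in S}$, uniform on $(\mathbb R/\mathbb Z)^n$ subject to summing to zero. A response consists of a uniform label $U\in[n^3]$ and the values $X+R_{S,U}$ modulo one for all $S\ni U$. Each value is perturbed by independent uniform noise on $[0,\alpha/(2n)]$.

The $n$ labels are distinct with probability tending to one. The responses then depend on $\mathbf X$ only through $\sum_iX_i$, and they locate this sum modulo one in an arc of length $\alpha/2$. Hence $\beta_n^*\to1$. The sampler preserves the sum, so $\beta_n^G\le\alpha+o(1)$. The masking is borrowed from secret sharing; see Beimel, Ishai and Kushilevitz (2017).

The main obstacle in proving Theorem 1 is that the copies cannot be replaced by oracle copies: together with the data, the two kinds have mutually singular laws. We instead show that the hub is almost uninformative about the likelihood ratio.

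A perturbation of some rows can be offset by a small perturbation of other rows, leaving every $\Psi_j$ unchanged. It follows that the hub remembers little about a function of few rows, or about a function of high Hermite degree. Very large likelihood ratios are rare under $\mathbb P$, so their indicators have high degree. For moderate likelihood ratios, we choose a sample size in $[(1-\varepsilon)n,n]$ at which no block of rows is influential, and bound the contributions of the blocks separately.

### 4.2 Lower bounds

**Theorem 2.** *Fix $h>0$. Let the integers $t$ and $\bar\Delta\ge7$ and the number $\bar\kappa\in[2,t]$ depend on $n$, and put $D_n=\bar\kappa\bar\Delta+\log t$. In each case below, there are a graph with $t$ targets, a covariate law with $\Delta\le\bar\Delta$ and $\kappa\le\bar\kappa$, and a Gaussian response model $q$, such that $\beta_n^*(q)\to\Phi(h-z_\alpha)$ and the stated conclusion holds.*

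1. *If $\liminf D_n/n>0$, the power of any sequence of tests that are conditionally valid over $\mathcal M_G$ has upper limit strictly below $\Phi(h-z_\alpha)$.*
2. *If $D_n/n\to\infty$, this upper limit is at most $\alpha$.*
3. *If $L=o(\bar\kappa)$, the power of Algorithm 1 has upper limit at most $\alpha$, for all choices of $T$ and $M$.*

For bounded $\kappa$, Corollary 1 and Theorem 2 give the exact worst-case condition for oracle power, namely $\Delta+\log t=o(n)$. For growing $\kappa$, they agree up to logarithmic factors. In particular, small neighbourhoods alone do not guarantee power. Strongly dependent targets can act as a single variable that inherits all of their neighbours.

## 5 Discussion

For Gaussian covariates satisfying Condition 1, knowing the graph is asymptotically as good as knowing the covariate law. The sample size needed is governed by the degree and the conditioning, and depends only logarithmically on the number of targets.

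The results have several limits. Both the benchmark and the lower bounds concern conditionally valid tests. The argument is asymptotic, and the rate it would yield is slow. Theorem 1 concerns the integrated likelihood, which may be hard to compute. It does not say that $G$-CRT with a given Lasso or random forest statistic matches the oracle CRT with that same statistic. The logarithmic gap for growing $\kappa$ and the extension to non-Gaussian graphical models remain open.

## Appendix A Proofs

### A.1 Preliminaries

Residual rotations commute with rescaling of the target columns, so we assume $\Theta_{jj}=1$. Then $\lambda_{\min}(\Theta)\ge1/\kappa$. Put $d=\Delta+2$.

Let $\zeta_i$ be the whitened version of $Z_i$, let $\gamma_i=\Theta^{1/2}\{X_i-\mu(Z_i)\}$, and let $\eta_i=(1,\zeta_i,\gamma_i)$. Then $\mathbb E\eta_i\eta_i^\top$ is the identity. Under $\mathbb P$, the $\gamma_i$ are standard Gaussian and independent of $(\mathbf Y,\mathbf Z)$. Write $\boldsymbol\eta_I$ for the matrix with rows $\eta_i$, $i\in I$.

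For each target $j$, choose a matrix $O_j$ with at most $d$ orthonormal columns, the first being the first coordinate vector. We choose it so that the entries of $O_j^\top\eta_i$ span the same functions as $1$, $X_{ij}$ and the neighbours of $j$ in row $i$.

Let $E_I$ integrate out $(\gamma_i)_{i\in I}$ with everything else fixed, and put $E_0=E_{[n]}$. If $g=\sum_{l\ge0}g_l$ is the expansion of $g$ by Hermite degree in these variables, define
$$N_I(g)^2=\sum_{l\ge1}l^{-1}E_Ig_l^2\le E_Ig^2.$$
For an $|I|\times t$ matrix field $u$, define
$$\delta_I(u)=\sum_{i\in I}\sum_j\Big(u_{ij}\,[\Theta\{X_i-\mu(Z_i)\}]_j-\frac{\partial u_{ij}}{\partial X_{ij}}\Big),\qquad S_I(u)=|u|_\Theta^2+\sum_\partial|\partial u|_\Theta^2,$$
where $\partial$ runs over the partial derivatives in the entries of $(\gamma_i)_{i\in I}$. Thus $\delta_I(u)$ is the Gaussian divergence of $u\Theta^{1/2}$.

We use four standard facts. First, for Sobolev fields $u$ and smooth compactly supported $F$ (Nualart, 2006, Section 1.3),
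$$E_I\{F\delta_I(u)\}=E_I\sum_{i,j}u_{ij}\frac{\partial F}{\partial X_{ij}},\qquad E_I\delta_I(u)^2\le E_IS_I(u). \tag{A.1}$$

Second, if $E_Ig=0$, the field given by $u\Theta^{1/2}=\nabla_\gamma\sum_{l\ge1}g_l/l$ satisfies
$$\delta_I(u)=g,\qquad E_I|u|_\Theta^2=N_I(g)^2,\qquad E_IS_I(u)=E_Ig^2. \tag{A.2}$$

Third, hypercontractivity (Nelson, 1973) gives $\sum_l3^{-l}E_Ig_l^2\le(E_I|g|^{4/3})^{3/2}$. Hence, for every integer $r\ge1$,
$$N_I(g)^2\le3^r(E_I|g|^{4/3})^{3/2}+r^{-1}E_Ig^2. \tag{A.3}$$

Fourth, if $\omega$ is 1-Lipschitz in $(\gamma_i)_{i\in I}$, then
$$E_I(\omega^2|u|_\Theta^2)\le2\,E_I\omega^2\,E_I|u|_\Theta^2+16\,E_IS_I(u). \tag{A.4}$$
To check this, put $U=(\omega-E_I\omega)^2/4$. Gaussian concentration gives $E_Ie^U\le3$. The entropy inequality and the logarithmic Sobolev inequality (Gross, 1975) give $E_I(Uf^2)\le2E_I|\nabla f|^2+(\log3)E_If^2$. Take $f=|u|_\Theta$.

### A.2 A contraction inequality for the sampler

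Let $\mathcal W$ be the space of $(1+s+t)\times t$ matrices $W$ with $W_j\in\operatorname{col}(O_j)$ for all $j$. Define
$$\omega_I=\sup\{|\boldsymbol\eta_IW|_V:\ W\in\mathcal W,\ |W|_V\le1\},\qquad\Lambda_I=E_I\omega_I^2.$$
The function $\omega_I$ is 1-Lipschitz in $\boldsymbol\eta_I$. The quantity $\Lambda_I$ depends only on $\mathbf Z_I$ and is subadditive in $I$.

**Lemma 1.** *Under Condition 1 there is a constant $C_0$ with the following property. For every fixed integer $A\ge1$, if $|I|=\lfloor n/A\rfloor$, then $\mathbb P(\Lambda_I\le C_0|I|)\to1$.*

*Proof.* Put $b=|I|$. Comparing $|\cdot|_V$ with $|\cdot|$ gives
$$\omega_I^2\le\kappa\max_j\|\boldsymbol\eta_IO_j\|_{\rm op}^2. \tag{A.5}$$
Each $\boldsymbol\eta_IO_j$ consists of a column of ones and a standard Gaussian matrix with at most $d-1$ columns. The usual operator norm bound and a union bound give $\mathbb E\Lambda_I\le C\kappa(b+d+\log t)$.

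Alternatively, $\omega_I^2=\|\sum_{i\in I}H_i\|_{\rm op}$, where $H_i$ is the operator on $(\mathcal W,|\cdot|_V)$ with quadratic form $|\eta_i^\top W|_V^2$. These operators are independent and positive semidefinite, their mean is the identity, and $\dim\mathcal W\le td$. The matrix Rosenthal inequality (Tropp, 2016, Theorem 5.1) gives
$$\mathbb E\omega_I^2\le2\Big\|\sum_{i\in I}\mathbb EH_i\Big\|_{\rm op}+C\log(2td)\,\mathbb E\max_i\|H_i\|_{\rm op}.$$
Applying (A.5) to single rows, we obtain $\mathbb E\Lambda_I\le2b+C\kappa\{d+\log(nt)\}\log(2td)$.

The first bound under Condition 1(a), and the second under 1(b), show that $\limsup\mathbb E\Lambda_I/b$ is bounded independently of $A$. Finally, $\Lambda_I^{1/2}$ is 1-Lipschitz in $(\zeta_i)_{i\in I}$, so its variance is at most one. Chebyshev's inequality gives $\mathbb P(\Lambda_I>2\mathbb E\Lambda_I+2b)\le1/b$. ∎

The next lemma constructs the offsetting perturbation.

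**Lemma 2.** *Let $J\subseteq[n]$ have size $m\ge20\kappa d$, and let $\Gamma$ be a fixed $(1+s+t)\times t$ matrix. There is an $m\times t$ field $v$, linear in $\Gamma$ and rational in $\boldsymbol\eta_J$, such that*
$$O_j^\top\boldsymbol\eta_J^\top v_j=O_j^\top\Gamma_j\ \text{ for all }j,\qquad \mathbb ES_J(v)\le C|\Gamma|_\Theta^2/m.$$

*Proof.* Write $R=\boldsymbol\eta_J$. For a given $j$, put
$$B=RO_j,\qquad B^+=B(B^\top B)^{-1},\qquad e=O_j^\top(\Gamma_j-R^\top R\,\Gamma_j/m).$$
Define $v=R\Gamma/m+v'$, where $v_j'=B^+e$. Then $B^\top v_j=O_j^\top\Gamma_j$, as required. Direct calculation gives $\mathbb ES_J(R\Gamma/m)\le2|\Gamma|_\Theta^2/m$.

To bound $v'$, let $\sigma$ be the least singular value of $B$. We claim that
$$\mathbb E\sigma^{-8}\le Cm^{-4},\quad \mathbb E|e|^4\le C(d/m)^2|\Gamma_j|^4,\quad \mathbb E|R\Gamma_j|^4\le Cm^2|\Gamma_j|^4,\quad \mathbb E|B|^4\le C(md)^2. \tag{A.6}$$
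The last two bounds are immediate. The second holds because each entry of $e$ is an average of $m$ independent centred variables with fourth moments at most $C|\Gamma_j|^4$.

For the first bound, rotation invariance lets us replace the column of ones by $\sqrt m\,g/|g|$, with $g$ an independent standard Gaussian vector. Thus $\sigma$ stochastically dominates $\sigma'\min(1,\sqrt m/|g|)$. Here $\sigma'$ is the least singular value of an $m\times d'$ standard Gaussian matrix with first column $g$, and $d'\le d$. Halko, Martinsson and Tropp (2011, Proposition 10.4) show that
$$\mathbb P\{1/\sigma'\ge 3x\sqrt m/(m-d'+1)\}\le x^{-(m-d')},\qquad x\ge1.$$
Since $m\ge20d\ge40$, both $\sqrt m/\sigma'$ and $\sqrt m/|g|$ have bounded sixteenth moments. This proves (A.6).

The derivatives are
$$\partial e=-(\partial B^\top R\Gamma_j+B^\top\partial R\,\Gamma_j)/m,\qquad \partial B^+=(\mathrm{Id}-B^+B^\top)\,\partial B\,(B^\top B)^{-1}-B^+\partial B^\top B^+.$$
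We bound the sum over $\partial$ by the larger sum in which $\partial R$ runs over all matrix units. This gives
$$\sum_\partial|\partial e|^2\le\frac{2\{d|R\Gamma_j|^2+|B|^2|\Gamma_j|^2\}}{m^2},\qquad\sum_\partial|(\partial B^+)e|^2\le\frac{(m+d)|e|^2}{\sigma^4}.$$
Since $\|B^+\|_{\rm op}=1/\sigma$, the Cauchy–Schwarz inequality and (A.6) yield
$$\mathbb E\Big(|v_j'|^2+\sum_\partial|\partial v_j'|^2\Big)\le Cd\,|\Gamma_j|^2/m^2.$$
Summing over $j$ and comparing norms gives $\mathbb ES_J(v')\le C\kappa d\,|\Gamma|_\Theta^2/m^2\le C|\Gamma|_\Theta^2/m$. ∎

Being rational and square integrable, $v$ has no pole on almost every line parallel to a coordinate axis. It is therefore a Sobolev field for almost every $\mathbf Z_J$, and (A.1) applies to it.

**Proposition 1.** *Let $I,J\subseteq[n]$ be disjoint, with $m=|J|\ge20\kappa d$, and let $\rho>0$. Let $g\in L^2(\mathbb P)$ be a function of the observations outside $J$. Suppose that $E_Ig=0$ and that $g=0$ on $\{\Lambda_I>\rho^2m\}$. Then, for $p\in\{1,2\}$,*
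$$\|Kg\|_p\le C\rho\,\|N_I(g)\|_p+C\big\{m^{-1/2}+(1+\rho)\sqrt{\kappa/L}\big\}\|g\|_2. \tag{A.7}$$

*Proof.* We write $g$ as a small function plus a sum of functions, each annihilated by one rotation. The responses $\mathbf Y_J$ play no role. The covariates in $J$ are independent of all observations outside $J$. Let $E'$ integrate out these covariates together with $\mathbf X_I$.

**Step 1: Offsetting the perturbation.** Take $u$ from (A.2). The functional $W\mapsto\operatorname{tr}(u^\top\boldsymbol\eta_IW)$ on $(\mathcal W,|\cdot|_V)$ has norm at most $\omega_I|u|_\Theta$. Let $W^*$ be its Riesz representative, and put $\Gamma=W^*V$. Then
$$O_j^\top\Gamma_j=O_j^\top\boldsymbol\eta_I^\top u_j,\qquad|\Gamma|_\Theta=|W^*|_V\le\omega_I|u|_\Theta.$$
The matrix $\Gamma$ does not depend on the rows in $J$. Let $v$ be the field given by Lemma 2. By (A.2) and (A.4),
$$E'S_J(v)\le\frac Cm E_I(\omega_I^2|u|_\Theta^2)\le C\{\rho^2N_I(g)^2+m^{-1}E_Ig^2\}. \tag{A.8}$$

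**Step 2: The decomposition.** Let $u^{[j]}$ and $v^{[j]}$ retain only column $j$ of $u$ and $v$. Then
$$g=\delta_J(v)+\sum_jr_j,\qquad r_j=\delta_I(u^{[j]})-\delta_J(v^{[j]}).$$
We claim that $P_jr_j=0$. Let $F$ be a smooth compactly supported function of $(\Psi_j,\mathbf X_{-j})$. Its gradient in $\mathbf X_j$ lies in the column space of $\boldsymbol\eta_{[n]}O_j$. By Step 1 and Lemma 2, the vector equal to $u_j$ on $I$, to $-v_j$ on $J$, and to zero elsewhere is orthogonal to this space. Hence (A.1) gives $E_{I\cup J}(Fr_j)=0$, which proves the claim.

Since $\Theta_{jj}=1$, any matrix $U$ with $t$ columns satisfies $\sum_j|U^{[j]}|_\Theta^2=|U|^2\le\kappa|U|_\Theta^2$. Therefore (A.1), (A.2) and (A.8) give
$$\sum_j\|r_j\|_2^2\le2\kappa\,\mathbb E\{S_I(u)+S_J(v)\}\le C\kappa(1+\rho^2)\|g\|_2^2. \tag{A.9}$$

**Step 3: Applying the kernel.** The operator $t^{-1}\sum_jP_j$ has spectrum in $[0,1]$. Thus, for $F\in L^2(\mathbb P)$,
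$$\sum_j\|(1-P_j)KF\|_2^2\le\sup_{0\le x\le1}t(1-x)x^{2tL}\,\|F\|_2^2\le\frac{\|F\|_2^2}{2L}.$$
Since $\langle K\sum_jr_j,F\rangle=\sum_j\langle r_j,(1-P_j)KF\rangle$, it follows from (A.9) that
$$\Big\|K\sum_jr_j\Big\|_2\le C(1+\rho)\sqrt{\kappa/L}\,\|g\|_2.$$
Finally, $K$ is a contraction on $L^p$, so $\|K\delta_J(v)\|_p\le\|\{E'S_J(v)\}^{1/2}\|_p$. Now apply (A.8). ∎

### A.3 Proof of Theorem 1

It suffices to consider an arbitrary sequence of priors. For $I\subseteq[n]$, let $T_I$ be (3.2) with the product restricted to $I$, and put $\ell_I=T_I/E_0T_I$. This is the density of $\mathbb Q$ with respect to $\mathbb P$ on $\sigma(\mathbf Y_I,\mathbf X,\mathbf Z)$. It depends only on the observations in $I$, and $E_0\ell_I=1$.

**Step 1: Reduction to an ideal test.** Let $\beta^H$ be the greatest power under $\mathbb Q$ among tests of the data and the hub that satisfy $\mathbb E(\varphi\mid\mathbf H,\mathbf Y,\mathbf Z)\le\alpha$. At any level, the Neyman–Pearson test for this conditional problem rejects for large $T_\pi$, with random tie-breaking.

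For $\alpha'<\alpha$, the test at level $\alpha'$ has power at least $(\alpha'/\alpha)\beta^H$. When it rejects, each copy independently outranks the observation with probability at most $\alpha'$. Since $M\to\infty$ and $\alpha'$ is arbitrary,
$$\beta_n^G\ge\beta^H-o(1). \tag{A.10}$$

For an integrable variable $\ell\ge0$,
$$\min_{\mathbb E\varphi\le\alpha}\mathbb E\{\ell(1-\varphi)\}=\sup_{c\ge0}\{\mathbb E(\ell\wedge c)-\alpha c\}.$$
Indeed, $\ell(1-\varphi)+c\varphi\ge\ell\wedge c$, with equality for the Neyman–Pearson test with threshold $c$. We apply this identity conditionally, with $\ell=\ell_{[k]}$ for any $k\le n$. As $\mathbf H$ and $\mathbf X$ have the same law given $(\mathbf Y,\mathbf Z)$, we obtain
$$1-\beta^H\le\mathbb E\,\Xi,\qquad1-\beta_k^*=\mathbb E\,\Xi_0, \tag{A.11}$$
where
$$\Xi=\sup_{c\ge0}\{K(\ell\wedge c)-\alpha c\},\qquad\Xi_0=\sup_{c\ge0}\{E_0(\ell\wedge c)-\alpha c\}\ge0.$$

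Fix $c_*\ge1$ and $\tau>0$, and let $\mathcal C$ be the set of multiples of $\tau$ in $[0,c_*]$. For $c>c_*$, the bound $\ell\wedge c\le\alpha c/2+\int_{\alpha c/2}^c1\{\ell>x\}\,dx$ gives
$$K(\ell\wedge c)-\alpha c\le\int_{\alpha c/2}^c\big(K1\{\ell>x\}-\alpha/2\big)\,dx.$$
Also $y-\alpha/2\le y^2/(2\alpha)$ for all $y$, and $(K-E_0)(\ell\wedge c)$ is 1-Lipschitz in $c$. Hence
$$\Xi-\Xi_0\le\frac1{2\alpha}\int_{\alpha c_*/2}^\infty(K1\{\ell>x\})^2dx+\tau+\sum_{c\in\mathcal C}\big|(K-E_0)(c-\ell)_+\big|. \tag{A.12}$$

**Step 2: Choice of the sample size.** Fix an integer $A\ge6/\varepsilon$, and put $b=\lfloor n/A\rfloor$ and $m=\lfloor\varepsilon n/3\rfloor$. Let $I_1,\dots,I_A$ be the first $A$ consecutive blocks of $b$ rows, and let $J$ be the last $m$ rows. Condition 1 gives $m\ge20\kappa d$ for large $n$.

For each $c$, the sequence $f_{a,c}=(c-\ell_{[ab]})_+$ is a submartingale in $a$ with values in $[0,c]$. Therefore
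$$\sum_a\mathbb E(f_{a,c}-f_{a-1,c})\le c,\qquad\sum_a\mathbb E(f_{a,c}-f_{a-1,c})^2\le\sum_a\mathbb E(f_{a,c}^2-f_{a-1,c}^2)\le c^2,$$
and all summands are nonnegative. The interval $[(1-2\varepsilon/3)A,(1-\varepsilon/3)A]$ contains at least $\varepsilon A/6$ integers. One of them, say $a$, thus satisfies
$$\mathbb E(f_{a,c}-f_{a-1,c})+\mathbb E(f_{a,c}-f_{a-1,c})^2\le C_1/A\quad\text{for all }c\in\mathcal C, \tag{A.13}$$
where $C_1$ depends only on $(\varepsilon,c_*,\tau)$. We take $k=ab$ in Step 1. For large $n$, we have $(1-\varepsilon)n\le k\le n-m$.

Let $\mathcal G$ be the event that $\Lambda_{I_i}\le C_0b$ for all $i\le a$. It depends only on $\mathbf Z_{[k]}$, and $\mathbb P(\mathcal G)\to1$ by Lemma 1. On $\mathcal G$ we also have $\Lambda_{[k]}\le C_0n$. Since $\Xi\le K\ell$, we have $\mathbb E(1_{\mathcal G^c}\Xi)\le\mathbb P(\mathcal G^c)$. It therefore suffices to bound (A.12) on $\mathcal G$.

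**Step 3: Large thresholds.** Put $p_x=E_01\{\ell>x\}\le1/x$ and $g_x=1_{\mathcal G}(1\{\ell>x\}-p_x)$. Applying (A.3) to the indicator gives
$$N_{[k]}(g_x)^2\le(3^rx^{-1/2}+r^{-1})\,p_x.$$
We use Proposition 1 with $I=[k]$, $p=2$ and $\rho^2=C_0n/m$. Uniformly in $x$,
$$\mathbb E\big[1_{\mathcal G}(K1\{\ell>x\})^2\big]\le2\,\mathbb Ep_x^2+2\|Kg_x\|_2^2\le C_2\{x^{-1}+3^rx^{-1/2}+r^{-1}+o(1)\}\,\mathbb Ep_x,$$
where $C_2$ depends only on $C_0$ and $\varepsilon$. Moreover, $\int_0^\infty\mathbb Ep_x\,dx=\mathbb E\ell=1$. The expectation on $\mathcal G$ of the first term in (A.12) thus has upper limit at most
$$\frac{C_2}{2\alpha}\Big\{\frac2{\alpha c_*}+3^r\Big(\frac2{\alpha c_*}\Big)^{1/2}+\frac1r\Big\}. \tag{A.14}$$
This bound does not depend on $A$ or $\tau$.

**Step 4: Bounded thresholds.** Fix $c\in\mathcal C$, and define
$$f=(c-\ell)_+,\qquad f_i=(c-\ell_{[k]\setminus I_i})_+,\qquad g=1_{\mathcal G}(f-E_0f).$$
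In this step, $C_3$ denotes constants depending only on $(C_0,\varepsilon,c_*,\tau)$. For $i\le a$, define the orthogonal projections
$$F_i=\mathbb E(\,\cdot\mid\mathbf Y_{[k]\setminus I_i},\mathbf X,\mathbf Z),\qquad D_i=1_{\mathcal G}(1-E_{I_i})E_{I_{i+1}}\cdots E_{I_a}.$$
Under $\mathbb P$, responses and targets are independent given $\mathbf Z$. Thus $F_i$ acts only on the responses, and it commutes with $K$, $E_0$ and $D_i$.

Put $\xi_i=f-F_if$ and $\chi_i=F_if-f_i$. Both are functions of the first $k$ observations. Since $F_i\ell=\ell_{[k]\setminus I_i}$, Jensen's inequality gives $0\le\chi_i\le c_*$. Also $\|\xi_i\|_2\le\|f-f_i\|_2$, because $F_if_i=f_i$. The rows are exchangeable under $\mathbb P$, so (A.13) gives
$$\|\xi_i\|_2^2\le C_1/A,\qquad\mathbb E\chi_i\le C_1/A. \tag{A.15}$$
We have $g=\sum_iD_if$ and $D_if_i=0$. Hence
$$\|Kg\|_2^2=\sum_{i\le a}\langle Kg,KD_i\xi_i\rangle+\sum_{i\le a}\langle Kg,KD_i\chi_i\rangle. \tag{A.16}$$
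For both sums we use Proposition 1 with $I=I_i$ and $\rho^2=C_0b/m\le C_3/A$.

For the first sum, note that $F_iKD_i\xi_i=0$ and $(1-F_i)g=1_{\mathcal G}(1-E_0)\xi_i$. Therefore
$$\langle Kg,KD_i\xi_i\rangle=\langle K(1-F_i)g,KD_i\xi_i\rangle\le\|\xi_i\|_2\,\|KD_i\xi_i\|_2\le\{C\rho+o(1)\}\|\xi_i\|_2^2.$$
By (A.15), the first sum is at most $C_3A^{-1/2}+o(1)$.

For the second sum, put $\bar\chi_i=E_{I_{i+1}}\cdots E_{I_a}\chi_i\in[0,c_*]$ and $x_i=E_{I_i}\bar\chi_i$. Applying (A.3) to $\bar\chi_i$ gives
$$N_{I_i}(D_i\chi_i)\le C_3\big(3^{r/2}x_i^{3/4}+r^{-1/2}x_i^{1/2}\big).$$
The right side is concave in $x_i$, and $\mathbb Ex_i\le C_1/A$. Proposition 1 with $p=1$ thus gives
$$\|KD_i\chi_i\|_1\le C_3A^{-1/2}\big(3^{r/2}A^{-3/4}+r^{-1/2}A^{-1/2}\big)+o(1).$$
Since $|Kg|\le c_*$ and $a\le A$, (A.16) yields, for every $r\ge1$,
$$\limsup_{n\to\infty}\big\|1_{\mathcal G}(K-E_0)(c-\ell)_+\big\|_2^2\le C_3\big(A^{-1/2}+3^{r/2}A^{-1/4}+r^{-1/2}\big). \tag{A.17}$$

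**Step 5: Conclusion.** First make (A.14) small by choosing its $r$ and then $c_*$. Next choose $\tau$ small. The grid $\mathcal C$ and the constant $C_3$ are now fixed. Finally, make (A.17) small by choosing its $r$ and then $A$.

By (A.11) and (A.12), the upper limit of $\beta_k^*-\beta^H$ is then below any prescribed positive number. Since $\beta^*_{\lfloor(1-\varepsilon)n\rfloor}\le\beta_k^*$, (A.10) completes the proof. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Conditional validity gives $\beta_n^G\le\beta_n^*$. For a point prior, $\mathbb P$ and $\mathbb Q$ are product measures. Let $\varrho$ be the Hellinger affinity of their one-observation marginals, and put $k=\lfloor(1-\varepsilon)n\rfloor$ and $x=\varrho^k$. By (A.11), the bound $\ell\wedge c\le\sqrt{c\ell}$, and $E_0\sqrt\ell\le1$,
$$1-\beta_k^*\le\mathbb E(E_0\sqrt\ell)^2/(4\alpha)\le x/(4\alpha).$$

Averaging a test on $n$ observations over its last $n-k$ observations under $\mathbb P$ preserves the constraint in (2.1). It changes the power by at most the total variation distance between the two laws of these observations. This distance is at most $(1-\varrho^{2(n-k)})^{1/2}$. Thus
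$$\beta_n^*-\beta_k^*\le\sup_{0\le x\le1}\min\Big\{\frac x{4\alpha},\ \big(1-x^{2(n-k)/k}\big)^{1/2}\Big\}.$$
The right side tends to zero as $(n-k)/k\to0$. Apply Theorem 1 and let $\varepsilon\to0$. ∎

*Proof of Corollary 2.* Let $e_n\to0$ be the positive part of the supremum in (4.1). Let $\mathcal T$ be the set of tests that, for each law in $\mathcal M_G$, satisfy the conditional level constraint for almost every $(\mathbf y,\mathbf z)$. This set is convex and weak\* compact in $L^\infty(\nu^n\otimes\text{Lebesgue})$. Each map $\psi\mapsto\mathbb E_q\psi$ is linear and continuous on it.

Fix finitely many response models. For any prior on them, Algorithm 1, averaged over its internal randomness, is a member of $\mathcal T$. Its average power is at least that of $\varphi_n$ minus $e_n$. The minimax theorem (Sion, 1958) gives one $\psi\in\mathcal T$ with $\mathbb E_q\psi\ge\mathbb E_q\varphi_n-e_n$ for each of these models. By compactness, one $\psi_n$ satisfies this for all $q$.

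For fixed $(\mathbf y,\mathbf z)$, the conditional rejection probability is continuous in the covariate parameters. A countable dense set of parameters therefore shows that the constraint fails only on a single null set of $(\mathbf y,\mathbf z)$. Set $\psi_n=0$ there. ∎

### A.5 Proof of Theorem 2

**A common comparison.** In both constructions below, $X\sim\mathcal N_t(0,V)$ is independent of the standard Gaussian vector $Z$. The matrix $\Theta$ has constant diagonal, which we do not rescale. For a unit vector $a(z)\in\mathbb R^t$ and $\theta=h/\sqrt n$, take
$$Y\mid(X,Z)\sim\mathcal N\big(\theta\,a(Z)^\top\Theta^{1/2}X,\ 1-\theta^2\big).$$
The $Y_i$ are then standard Gaussian and independent of $\mathbf Z$. Let $\mathbf B$ have rows $\theta Y_i\,a(Z_i)^\top$, so that $|\mathbf B|\to h$ in $L^2$.

Under $\mathbb Q$ and given $(\mathbf Y,\mathbf Z)$, the matrix $\mathbf X\Theta^{1/2}$ is Gaussian with mean $\mathbf B$. Its rows are independent, with covariances $\mathrm{Id}-\theta^2a(Z_i)a(Z_i)^\top$. Replacing these by the identity costs $O(n\theta^4)=o(1)$ in Kullback–Leibler divergence. Hence $\beta_n^*\to\Phi(h-z_\alpha)$.

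Let $\mathcal U$ be the space of $n\times t$ matrices whose $j$th column is a linear combination of the columns of the background neighbours of $j$. For each $\mathbf U\in\mathcal U$, some law in $\mathcal M_G$ has conditional precision $\Theta$ and gives $\mathbf X\Theta^{1/2}$ the conditional mean $\mathbf UV^{1/2}$. To obtain it, put minus the coefficients of $\mathbf U$ in the target–background block of the precision matrix, and take a large multiple of the identity as the background block.

Let $R\le|\mathbf B|$ be the distance from $\mathbf B$ to $\mathcal UV^{1/2}$. Apply the Neyman–Pearson lemma for each $(\mathbf Y,\mathbf Z)$. Any test that is conditionally valid over $\mathcal M_G$ has power at most $\mathbb E\Phi(R-z_\alpha)+o(1)$. Parts 1 and 2 therefore follow once we show that, when $\liminf D_n/n>0$,
$$\mathbb ER^2\le h^2\,\frac{Cn}{Cn+D_n}+o(1). \tag{A.18}$$
Indeed, (A.18) gives $R\to0$ in probability in part 2. In part 1 it gives $\liminf\mathbb E(|\mathbf B|-R)>0$, and $\Phi'$ is bounded below on compact sets.

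**The case $\bar\kappa\bar\Delta\ge\log t$.** Put $l=\lfloor t^{1/3}\rfloor$, $t'=l^3\ge t/8$, $\kappa'=\bar\kappa-1$ and $\Delta'=\bar\Delta-6$. Place $t'$ targets on the torus $(\mathbb Z/l\mathbb Z)^3$, and give each of them $\Delta'$ background neighbours of its own. On these targets set
$$\Theta=\mathrm{Id}/\kappa'+\mathcal L/12,$$
where $\mathcal L$ is the Laplacian of the torus. The remaining targets are isolated, have the same diagonal entry, and are ignored below.

The eigenvalues of $\mathcal L$ are $\sum_{i=1}^3\{2-2\cos(2\pi k_i/l)\}\in[16|k|^2/l^2,12]$, for integers $k_i\in(-l/2,l/2]$. Hence $\kappa\le\bar\kappa$ and
$$\operatorname{tr}V\le\kappa'+Cl^2\sum_{k\ne0}|k|^{-2}\le Ct'.$$

Take $a$ to be the constant unit vector on the torus, so that $V^{1/2}a=\sqrt{\kappa'}\,a$. Let $\mathbf Z^{(j)}$ hold the background neighbours of $j$. For $\lambda\in[0,1]$, choose
$$\mathbf U_j=\frac{\lambda\theta}{\Delta'\sqrt{\kappa't'}}\,\mathbf Z^{(j)}\mathbf Z^{(j)\top}\mathbf Y.$$
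Given $\mathbf Y$, these columns are independent and $\mathbf UV^{1/2}$ has mean $\lambda\mathbf B$. The covariance of each column has trace $\lambda^2|\mathbf B|^2(n+1)/(\Delta'\kappa't')$. Thus
$$\mathbb ER^2\le h^2\{(1-\lambda)^2+\lambda^2x\},\qquad x=\frac{(n+1)\operatorname{tr}V}{\Delta'\kappa't'}\le\frac{Cn}{D_n}.$$
Taking $\lambda=1/(1+x)$ gives (A.18).

**The case $\log t>\bar\kappa\bar\Delta$.** Take $\Theta=\mathrm{Id}$ and $s=t$, and join target $j$ only to background covariate $j$. Let $a(z)$ be the coordinate vector at the largest entry of $z$, and write $j_i$ for this coordinate in row $i$.

Here $\log t$ is at least a constant multiple of $n$, so $j_1,\dots,j_n$ are distinct with probability tending to one. On that event,
$$R^2=\theta^2\sum_iY_i^2\big(1-Z_{ij_i}^2/|\mathbf Z_{j_i}|^2\big).$$
We have $Z_{1j_1}^2\ge\log t$ with probability tending to one. The rest of $|\mathbf Z_{j_1}|^2$ is an independent $\chi^2_{n-1}$ variable. Jensen's inequality gives $\mathbb ER^2\le h^2n/(n+\log t)+o(1)$, which implies (A.18).

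**Too few sweeps.** For part 3, use the torus construction. Since $L=o(\bar\kappa)$ forces $t\to\infty$, we have $\Theta_{jj}\ge1/2$ for large $n$. Put
$$g(\mathbf X)=\frac{\operatorname{tr}(\mathbf B^\top\mathbf X\Theta^{1/2})}{|\mathbf B|}=\frac{\mathbf Y^\top\mathbf Xa}{|\mathbf Y|\sqrt{\kappa'}}.$$
Under $\mathbb P$, its variance given $(\mathbf Y,\mathbf Z,\mathbf X_{-j})$ is $a_j^2/(\kappa'\Theta_{jj})$, and this bounds $\|(1-P_j)g\|_2^2$. The inequality $1-x^{tL}\le tL(1-x)$ then gives
$$\mathbb E\{g(\mathbf X)-g(\mathbf H)\}^2=2\langle g,(1-K)g\rangle\le2L\sum_j\|(1-P_j)g\|_2^2\le4L/\kappa'\longrightarrow0.$$

By the common comparison, $\mathbb Q$ is within $o(1)$ in total variation of the law with density $\tilde\ell(\mathbf X)=\exp\{|\mathbf B|g(\mathbf X)-|\mathbf B|^2/2\}$ with respect to $\mathbb P$. The variables $\tilde\ell(\mathbf X)$ and $\tilde\ell(\mathbf H)$ are uniformly integrable, and their difference tends to zero in probability. For any $T$ and $M$, the rejection indicator $\varphi$ of Algorithm 1 satisfies $\mathbb E(\varphi\mid\mathbf H,\mathbf Y,\mathbf Z)\le\alpha$. Therefore
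$$\mathbb E_{\mathbb Q}\varphi=\mathbb E\{\tilde\ell(\mathbf H)\varphi\}+o(1)\le\alpha+o(1).\qquad∎$$
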